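\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{hyp}[theo]{Assumption}
\newtheorem{hyps}[theo]{Assumptions}
\newtheorem{rem}[theo]{Remark}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\fs}{\mathfrak{s}}

\title{Exact conditions for the asymptotic normality of kernel estimators for piecewise-deterministic Markov processes, at fixed and at selected points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A piecewise-deterministic Markov process follows a flow and jumps at a rate that depends on its position. Aza\"is and Muller-Gueudin estimate this rate from a vector of recursive kernel statistics, evaluated at the point of the reverse flow that maximizes an estimated criterion. They proved a central limit theorem at a fixed point under a contraction condition. We replace that condition by a necessary and sufficient one, allow singular transition kernels, and characterize the law of the iterated logarithm as well. We then determine the limit law at the selected point, which was an open question. With space and time bandwidths of orders $n^{-\alpha}$ and $n^{-\beta}$, the selected estimator has the normal limit of the oracle when $\beta<4\alpha/3$. When $\beta>4\alpha/3$ it does not: the limit involves a two-sided Bessel process, and its variance is strictly smaller. Neither case requires a mixing rate.
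\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Piecewise-deterministic Markov processes (PDMP's), due to Davis \cite{Dav}, describe systems that move deterministically between isolated random events. Such a process is specified by a flow $\Phi$, a jump rate $\lambda$, and a kernel $\mathcal Q$ that gives the position after a jump. The size of a dividing cell, the congestion window of a data connection and the length of a fatigue crack have all been modeled in this way. In each case one would like to recover $\lambda$ from observations.

\smallskip

In dimension one, nonparametric estimators of $\lambda$ have been studied by Fujii \cite{Fujii}, Krell \cite{Krell}, Krell and Schmisser \cite{KS}, who obtain nearly minimax rates, and Aza\"is and Denis \cite{AD}, who compare asymptotic variances. The density of the inter-jumping times is estimated on general state spaces in \cite{ADG}. For the rate of a process in $\R^d$, the reference is the work of Aza\"is and Muller-Gueudin \cite{AMG}. Their main result \cite[Theorem 3.3]{AMG} is the consistency and asymptotic normality of a vector $(\widehat{\mathcal F}^n,\widehat{\mathcal G}^n,\widehat\nu^n_\infty)$ of kernel statistics at a fixed point $(\xi,t)$. The ratio $\widehat{\mathcal F}^n/\widehat{\mathcal G}^n$ estimates $\lambda(x)$ whenever $\Phi(\xi,t)=x$. Its asymptotic variance is smallest where the limit of $\widehat{\mathcal G}^n$ is largest, so they select the point that maximizes $\widehat{\mathcal G}^n$.

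\smallskip

This theorem leaves two questions. The first concerns its hypotheses, which include a Lipschitz density for $\mathcal Q$ and a contraction condition on the chain of post-jump locations. The same contraction condition underlies the central limit theorems of \cite{AD}. The second concerns the estimator that is actually computed. It is evaluated at a random point, where the theorem does not apply. Aza\"is and Denis \cite[Remark 1.5]{AD} point out that its analysis is missing, and expect it to behave like the oracle that knows the best point.

\smallskip

Theorem \ref{theo:fixed} answers the first question. We assume positive Harris recurrence and local conditions near the point of interest, and $\mathcal Q$ may be singular. The central limit theorem of \cite{AMG} then holds if and only if the return time to a neighborhood of the point has tail $o(u^{-p})$, where $p=2/(1+\alpha d+\beta)$ lies in $(1,2)$ and $\alpha,\beta$ are the bandwidth exponents. We also give the exact almost sure rate, again under a necessary and sufficient condition. The ratio estimators need neither condition (Corollary \ref{cor:ratio}).

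\smallskip

Theorem \ref{theo:selected} answers the second question, and the answer depends on the bandwidths. If $\beta<4\alpha/3$, the selected estimator has the same normal limit as the oracle, with no assumption on the uniqueness or the curvature of the maximum. If $\beta>4\alpha/3$, the selection changes the limit. We identify the new law and show that its variance is strictly smaller than that of the oracle (Proposition \ref{prop:law}). Both cases occur among the bandwidths allowed in \cite{AMG}, in every dimension. We do not treat the boundary case $\beta=4\alpha/3$. The estimators are those of \cite{AMG} throughout, and we make no claim of minimax optimality.

\smallskip

Several of our tools are classical. We use the splitting construction of \cite{AN,Num}. Kernel estimation for recurrent chains without mixing conditions goes back to \cite{Yak,AA,KT}, where one also finds the principle that the random number of visits cancels in a ratio. The competition between a parabola and a Brownian motion near a maximizer is that of cube-root asymptotics \cite{Cher,KP}. The Bessel description of a Brownian path seen from its maximum comes from \cite{Wil,AGP}. Partial resampling is a standard way to study the stability of a maximizer \cite{Cha}.

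\smallskip

Section \ref{sec:2} presents the model and the assumptions, and Section \ref{sec:3} the results. Three examples are given in Section \ref{sec:4}. The proofs are in Appendices \ref{app:A} to \ref{app:D}.

\section{Problem formulation}\label{sec:2}

\paragraph{List of notations:} $|\cdot|$ is the Euclidean norm, and $\|\pi-\pi'\|_{TV}=\sup_A|\pi(A)-\pi'(A)|$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

\subsection{Definition and notation}

The process lives in an open set $E\subset\R^d$. Let $t^+(z)$ and $t^-(z)$ be the times at which the flow and the reverse flow from $z$ reach $\partial E$. We write $Z_i$ for the post-jump locations and $S_{i+1}$ for the inter-jumping times, which are assumed finite. Given the past and $Z_i=z$, the time $S_{i+1}$ has the law $\mathcal S(z,\cdot)$ with survival function
$$G(z,t)=\exp\Big(-\int_0^t\lambda(\Phi(z,s))\,\ud s\Big)\one_{\{t<t^+(z)\}},$$
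and then $Z_{i+1}$ is drawn from $\mathcal Q(\Phi(z,S_{i+1}),\cdot)$. On $(0,t^+(z))$, the law $\mathcal S(z,\cdot)$ has density
$$f(z,t)=\lambda(\Phi(z,t))\,G(z,t).$$
The sequence $(Z_i)$ is a Markov chain, whose kernel we denote by $\mathcal P$. Its initial law is arbitrary.

\subsection{Assumptions}

Our only global assumption is the following.

\begin{hyp}\label{hyp:harris}
The chain $(Z_i)$ is positive Harris recurrent, with invariant probability $\nu_\infty$.
\end{hyp}

The next conditions are attached to a compact set $\Theta$ of pairs $(z,t)$ at which we estimate.

\begin{hyps}\label{hyp:local}
There are an open set $D\subset E$ and an open neighborhood $O$ of $\Theta$, contained in $\{(z,t):z\in D,\ 0<t<t^+(z)\}$, with the following properties.
\begin{itemize}
\item $D$ is small: $\mathcal P^m(z,\cdot)\geq\epsilon_0\psi$ for all $z\in D$, for some $m\geq1$, $\epsilon_0>0$ and probability $\psi$.
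\item $\nu_\infty$ has a density on $D$, and $\nu_\infty(z)$, $f(z,t)$ and $G(z,t)$ are positive and Lipschitz on $O$.
\end{itemize}
\end{hyps}

Shrinking $O$, we may assume that these three functions are bounded above and away from zero on $O$. With $\tau_D=\inf\{i\geq1:Z_i\in D\}$, the dependence in the chain will be measured by
$$H(u)=\int_D\prob_z(\tau_D>u)\,\nu_\infty(\ud z).$$

The last conditions are used only at the selected point. Fix $x\in E$ and a compact interval $I\subset(0,t^-(x))$, and set $\xi(t)=\Phi(x,-t)$.

\begin{hyps}\label{hyp:arc}~
\begin{itemize}
\item On $I$, the map $\xi$ is injective and $C^2$, and $\xi'$ does not vanish.
\item Assumptions \ref{hyp:local} hold for $\Theta=\{(\xi(t),t):t\in I\}$.
\item For some $r\in(0,1]$ and all $(z,s),(z,s')\in O$,
$$\|\mathcal Q(\Phi(z,s),\cdot)-\mathcal Q(\Phi(z,s'),\cdot)\|_{TV}\leq C|s-s'|^r.$$
\end{itemize}
\end{hyps}

Since $\Phi(\xi(t),t)=x$, the third item holds if the flow is $C^1$ and $\mathcal Q$ is H\"older in total variation near the single point $x$. When $E$ is bounded, it also follows from the regularity part of \cite[Assumptions 2.4]{AMG}.

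\section{Estimation procedure}\label{sec:3}

\subsection{Inference for the inter-jumping times}

Let $\K_d$ and $\K_1$ be $C^2$ probability densities on $\R^d$ and $\R$, supported in the ball of radius $\delta$ about $0$. Put $\tau_d^2=\int\K_d^2$ and $\tau_1^2=\int\K_1^2$. The bandwidths are $v_i=v_0(i+1)^{-\alpha}$ and $w_i=w_0(i+1)^{-\beta}$, with arbitrary $v_0,w_0>0$. As in \cite{AMG}, the exponents always belong to
$$\mathcal A=\{(\alpha,\beta)\in(0,\infty)^2:\ \gamma<1<\gamma+2\min(\alpha,\beta)\},\qquad\text{where }\gamma=\alpha d+\beta.$$
The estimator of \cite{AMG} and its target are
$$\widehat{\mathcal V}^n(x,t)=\begin{bmatrix}\widehat{\mathcal F}^n(x,t)\\ \widehat{\mathcal G}^n(x,t)\\ \widehat\nu_\infty^n(x)\end{bmatrix}
=\frac1n\sum_{i=0}^{n-1}\frac1{v_i^d}\K_d\Big(\frac{Z_i-x}{v_i}\Big)\begin{bmatrix}w_i^{-1}\K_1\big((S_{i+1}-t)/w_i\big)\\ \one_{\{S_{i+1}>t\}}\\ 1\end{bmatrix},\qquad
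\mathcal V(x,t)=\nu_\infty(x)\begin{bmatrix}f(x,t)\\ G(x,t)\\ 1\end{bmatrix}.$$
We set
$$b_n=n^{\frac{1+\gamma}2},\qquad \bar b_n=b_n\sqrt{2\log\log n},\qquad p=\frac2{1+\gamma},\qquad c_\K=\frac{\tau_1^2\tau_d^2}{(1+\gamma)v_0^dw_0}.$$

\begin{theo}\label{theo:fixed}
Suppose that Assumptions \ref{hyp:harris} and \ref{hyp:local} hold with $\Theta=\{(x,t)\}$. Put $\mathcal E_n=\widehat{\mathcal V}^n(x,t)-\mathcal V(x,t)$ and $\sigma^2=c_\K\nu_\infty(x)f(x,t)$. Then $\mathcal E_n\to0$ almost surely, and the following are equivalent:
\begin{itemize}
\item[(a)] $n^{\frac{1-\gamma}2}\mathcal E_n\stackrel d\longrightarrow\mathcal N(0_3,\operatorname{diag}(\sigma^2,0,0))$;
\item[(b)] some coordinate of $n^{\frac{1-\gamma}2}\mathcal E_n$ has a Gaussian limit in distribution, possibly degenerate;
\item[(c)] $u^pH(u)\to0$ as $u\to\infty$.
\end{itemize}
Moreover, if $\sum_{n\geq3}H(\bar b_n)<\infty$, then almost surely
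$$\limsup_{n\to\infty}\ \pm\frac n{\bar b_n}\mathcal E_n^{(1)}=\sigma\qquad\text{and}\qquad\frac n{\bar b_n}\big(\mathcal E_n^{(2)},\mathcal E_n^{(3)}\big)\to0.$$
If this series diverges, then almost surely every coordinate of $n\mathcal E_n/\bar b_n$ is unbounded.
\end{theo}
\begin{proof}See Appendix \ref{app:B}.\end{proof}

\begin{rem}\label{rem:compare}\upshape
Statement (a) is the central limit theorem of \cite[Theorem 3.3]{AMG}, where the variance is printed without the factor $(v_0^dw_0)^{-1}$. Let us check that the hypotheses of that theorem imply ours, as well as (c).

Convergence in total variation from every starting point gives Assumption \ref{hyp:harris} and aperiodicity. The density $\nu_\infty$ is a mixture of the densities of $\mathcal Q$, so it is Lipschitz. For $t<t'<t^+(x)$ and $z$ near $x$,
$$\mathcal P(z,A)\geq\int_0^{t'}\int_Af(z,s)\,\mathcal Q(\Phi(z,s),y)\,\ud y\,\ud s.$$
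The right side is lower semicontinuous in $z$ by Fatou's lemma. It is positive at $z=x$ for some petite set $A$, because countably many petite sets cover $E$. Hence a bounded neighborhood $D$ of $x$ is petite, and therefore small \cite[Section 5.5]{MT}.

The contraction condition in \cite[Assumptions 2.4]{AMG} is written with the product measure $\mathcal P(z,\cdot)\otimes\mathcal P(z',\cdot)$. At $z=z'$ it would force $\mathcal P(z,\cdot)$ to be a Dirac mass, so we read it as a Wasserstein contraction with finite first moments. It then gives a geometric drift condition for $1+|z-x|$. Applied to a Lipschitz bump supported in $D$, it also shows that $D$ is uniformly accessible from bounded sets, which are thus petite. By \cite[Chapter 15]{MT}, $H$ decays exponentially. In contrast, (c) allows return times with infinite variance.
\end{rem}

Long return times affect the three coordinates through a common random factor, which disappears from their ratios.

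\begin{cor}\label{cor:ratio}
Under Assumptions \ref{hyp:harris} and \ref{hyp:local} at $(x,t)$, and with no condition on $H$,
$$n^{\frac{1-\gamma}2}\Big(\frac{\widehat{\mathcal F}^n}{\widehat\nu^n_\infty}-f\Big)\stackrel d\longrightarrow\mathcal N\Big(0,\frac{c_\K f}{\nu_\infty}\Big),\qquad
n^{\frac{1-\gamma}2}\Big(\frac{\widehat{\mathcal F}^n}{\widehat{\mathcal G}^n}-\lambda\circ\Phi\Big)\stackrel d\longrightarrow\mathcal N\Big(0,\frac{c_\K\,\lambda\circ\Phi}{\nu_\infty G}\Big),$$
all functions being evaluated at $(x,t)$.
\end{cor}
\begin{proof}
By \eqref{eq:expansion}, both $n(\widehat{\mathcal F}^n-f\widehat\nu_\infty^n)$ and $n(\widehat{\mathcal F}^n-(\lambda\circ\Phi)\widehat{\mathcal G}^n)$ equal $M_n+o(b_n)$. Apply \eqref{eq:mart} and Slutsky's lemma.
\end{proof}

\subsection{Optimal estimation of the jump rate}

For $t\in I$, the criterion of \cite{AMG} and its estimate are
$$\kappa(t)=\nu_\infty(\xi(t))\,G(\xi(t),t),\qquad\widehat\kappa^n(t)=\widehat{\mathcal G}^n(\xi(t),t).$$
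Let $\kappa_*=\max_I\kappa$. By Corollary \ref{cor:ratio}, an oracle that knows a maximizer of $\kappa$ estimates $\lambda(x)$ with asymptotic variance
$$\sigma_*^2=c_\K\lambda(x)/\kappa_*.$$
The function $\widehat\kappa^n$ has jumps of order $n^{\alpha d-1}$ and need not attain its supremum. We therefore let $\widehat t$ be any $I$-valued statistic such that $\widehat\kappa^n(\widehat t\,)\geq\sup_I\widehat\kappa^n-Cn^{\alpha d-1}$. The selected estimator is
$$\widehat\lambda^n_*(x)=\widehat{\mathcal F}^n(\xi(\widehat t\,),\widehat t\,)\big/\widehat{\mathcal G}^n(\xi(\widehat t\,),\widehat t\,).$$

To describe its limit, let $(R(y))_{y\geq0}$ and $(R(-y))_{y\geq0}$ be independent three-dimensional Bessel processes started at $0$, and let $\zeta$ be an independent standard normal variable. Define
\begin{equation}\label{eq:law}
L(y)=\frac{\sqrt{(1+\alpha d)(1+\gamma)}}{\tau_1}\int_0^1\varsigma^\gamma\,\K_1(\varsigma^\beta y)\,\ud\varsigma,\qquad
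\mathcal L=-\int_\R L'(y)R(y)\,\ud y+\sqrt{1-\|L\|_2^2}\ \zeta.
\end{equation}
Jensen's inequality gives $\|L\|_2\leq1$. Also $L(y)=O(y^{-2})$ and $L'(y)=O(|y|^{-3})$, so $\mathcal L$ is well defined.

\begin{theo}\label{theo:selected}
Suppose that Assumptions \ref{hyp:harris} and \ref{hyp:arc} hold.
\begin{itemize}
\item[(i)] If $\beta<4\alpha/3$, then
$$n^{\frac{1-\gamma}2}\big(\widehat\lambda^n_*(x)-\lambda(x)\big)\stackrel d\longrightarrow\sigma_*\zeta.$$
\item[(ii)] If $\beta>4\alpha/3$, if $\nu_\infty G$ is $C^2$ on $O$, and if $\kappa<\kappa_*$ at both endpoints of $I$, then
$$n^{\frac{1-\gamma}2}\big(\widehat\lambda^n_*(x)-\lambda(x)\big)\stackrel d\longrightarrow\sigma_*\mathcal L.$$
\end{itemize}
If in addition $u^pH(u)\to0$, then $n^{\frac{1-\gamma}2}(\widehat{\mathcal V}^n-\mathcal V)(\xi(\widehat t\,),\widehat t\,)$ converges in distribution to $(\kappa_*\sigma_*\zeta,0,0)$ in case (i) and to $(\kappa_*\sigma_*\mathcal L,0,0)$ in case (ii).
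\end{theo}
\begin{proof}See Appendix \ref{app:C}.\end{proof}

The two limits always differ.

\begin{prop}\label{prop:law}
For every kernel $\K_1$ as above, $\Var(\mathcal L)<1$. If $\K_1$ is even, then $\mathcal L$ is symmetric. If $\K_1$ is also nonincreasing on $\R_+$, then $\mathcal L$ is not Gaussian.
\end{prop}
\begin{proof}See Appendix \ref{app:D}.\end{proof}

\begin{rem}\upshape
The ratio $4/3$ has a simple heuristic explanation. Normalize the noise in $\widehat\kappa^n$ to unit variance. The spatial kernel contributes a smooth part with curvature of order $v_n^{-2}$. The indicators $\one_{\{S_{i+1}>t\}}$ contribute a Brownian part, and the noise in $\widehat{\mathcal F}^n$ is essentially its derivative, smoothed at scale $w_n$. The two parts balance at the distance $\Delta$ for which $\Delta^2/v_n^2=\sqrt\Delta$, that is $\Delta=v_n^{4/3}$. If $w_n\gg\Delta$, the smooth part determines $\widehat t$ at the precision that matters. If $w_n\ll\Delta$, the kernel $\K_1$ sees a Brownian path from its own maximum.
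\end{rem}

\begin{rem}\upshape
The limits are unchanged if one maximizes over a larger part of the reverse flow, provided the maximizer lies in $I$ with probability tending to one. The question in \cite{AD} is posed for the nonrecursive estimator, in which every term uses the bandwidths $v_0n^{-\alpha}$ and $w_0n^{-\beta}$. Appendix \ref{app:C} applies to it with families of functions that are constant in $i$, and with $\varsigma_i=1$. The factor $1+\gamma$ then disappears from $c_\K$, and $L=\K_1/\tau_1$.
\end{rem}

\section{Examples}\label{sec:4}

\subsection{Long excursions}

Let $E=\bigcup_{j\geq0}(2j,2j+1)$, $\Phi(z,t)=z$ and $\lambda=1$. Let $g$ be a smooth density with compact support in $(0,1)$, positive at $x$. From the interval of index $j\geq1$, the process jumps with density $g(\cdot-2j+2)$. From $D=(0,1)$, it jumps with density proportional to $\sum_{j\geq0}(j+1)^{-1-\varrho}g(\cdot-2j)$, where $\varrho>1$. The ergodicity and regularity assumptions of \cite{AMG} hold, and $H(u)\sim cu^{-\varrho}$. The central limit theorem for the vector therefore holds exactly when $\varrho>p$. In particular, the contraction condition of \cite{AMG} cannot simply be deleted.

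\subsection{TCP process}

Let $E=(0,\infty)$, $\Phi(z,t)=z+t$, $\lambda(z)=z$ and $\mathcal Q(z,\cdot)=\delta_{z/2}$. This singular kernel is excluded in \cite{AMG}. Here $4Z_{i+1}^2-Z_i^2$ is exponential with mean $2$ and independent of the past. Bounded sets are thus small, and $1+z^2$ satisfies a geometric drift condition. The equation $\nu_\infty(y)=4y\int_0^{2y}e^{(z^2-4y^2)/2}\nu_\infty(\ud z)$ shows that $\nu_\infty$ is positive and locally Lipschitz. Theorem \ref{theo:fixed} gives the central limit theorem and the law of the iterated logarithm at every point of $(0,\infty)^2$.

\subsection{Independent post-jump locations}

The transition in Theorem \ref{theo:selected} occurs even with independent data. Let $E=\R$, $\Phi(z,t)=z+t$, $\lambda=1$ and $\mathcal Q(z,\cdot)=\mathcal N(0,1)$. For $x=2$ and $I=[1/2,3/2]$, the criterion is proportional to $e^{-(t-1)^2/2}$, and all our assumptions hold. The admissible pair $(\alpha,\beta)=(0.3,0.3)$ gives the limit $\sigma_*\zeta$. The admissible pair $(0.25,0.45)$ gives $\sigma_*\mathcal L$.

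\appendix

\section{Ergodicity and regeneration}\label{app:A}

We write $X_n\prec x_n$, or $X_n=O_\prec(x_n)$, if for all $\varepsilon,A>0$ one has $\prob(|X_n|>n^\varepsilon x_n)\leq n^{-A}$ for large $n$. When $X_n$ depends on deterministic parameters, the bound is meant to be uniform in them. It then holds simultaneously for polynomially many values of the parameters.

\subsection{Splitting}

Replacing $m$ by $m+l$, and $\psi$ by the normalized restriction of $\psi\mathcal P^l$ to $D$ for a suitable $l$, we may assume that $\psi(D)=1$ and $\epsilon_0\leq1/2$. Call the first visit to $D$ a \emph{trial}. After a trial at time $j$, the next trial is the first visit to $D$ at or after $j+m$.

At a trial at time $j$, toss a coin with success probability $\epsilon_0$. Draw $Z_{j+m}$ from $\psi$ in case of success, and from $(\mathcal P^m(Z_j,\cdot)-\epsilon_0\psi)/(1-\epsilon_0)$ otherwise. Then draw the intermediate locations and inter-jumping times from their conditional law given $(Z_j,Z_{j+m})$. This preserves the law of the process.

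Let $T_0=0$, and let $T_k-m$ be the time of the $k$th success. Put $Y_i=(Z_i,S_{i+1},Z_{i+1})$. Block $k$ is $(Y_i)_{T_k\leq i<T_{k+1}}$, and its length is $\ell_k$. Its number of trials $\rho_k$ is geometric with mean $1/\epsilon_0$, and it contains at most $m\rho_k$ visits to $D$.

Let $\omega_k$ consist of the path from $T_k$ to the next successful trial, and of a uniform variable used to fill in the last $m$ steps. The $\omega_k$ are independent, and identically distributed for $k\geq1$. The pair $(\ell_k,\rho_k)$ is a function of $\omega_k$, and block $k$ is a function of $(\omega_k,\omega_{k+1})$.

Write $\ell=\ell_1$ and $\mu=\E\ell$. Visits to $D$ have frequency $\nu_\infty(D)>0$, so $\mu<\infty$. With $N_n=\#\{k\geq1:T_k<n\}$, we have $T_k\sim\mu k$ and $N_n\sim n/\mu$ almost surely. Comparing the law of large numbers for the chain with that for the blocks gives, for bounded $\Psi$,
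\begin{equation}\label{eq:kac}
\E\sum_{T_1\leq i<T_2}\Psi(Y_i,\dots,Y_{i+l})=\mu\,\E_{\nu_\infty}\Psi(Y_0,\dots,Y_l).
\end{equation}
We set $\Pi(\varphi)=\mu\,\E_{\nu_\infty}\varphi(Y_0)$.

\begin{lem}\label{lem:tail}
Each of the conditions $u^pH(u)\to0$ and $\sum_nH(\bar b_n)<\infty$ is equivalent to the same condition with $\prob(\ell>\cdot)$ in place of $H$.
\end{lem}
\begin{proof}
Write $\ell=e_1+\dots+e_{\rho_1}$, where the $e_j$ are the gaps between successive trials, and let $h(u)=\E\#\{j\leq\rho_1:e_j>u\}$. By \eqref{eq:kac}, $\mu H(u)$ is the mean number of visits to $D$ in a block that are followed by a return time larger than $u$. A gap is the sum of at most $m$ such return times. Hence $\mu H(u)/m\leq h(u)\leq\mu H(u/m)$.

At the end of a gap, given the past, the number of trials left in the block is either zero or geometric with mean $1/\epsilon_0$. Stopping at the first gap larger than $u$ gives $h(u)\leq(1+1/\epsilon_0)\prob(\ell>u)$. Conversely, if $\ell>u$, then for some $j\geq1$ the $j$th gap from the end exceeds $u/(2j^2)$. Therefore
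$$cH(u)\leq\prob(\ell>u)\leq C\sum_{j\geq1}(1-\epsilon_0)^jH\Big(\frac u{2mj^2}\Big).$$
The first equivalence follows by dominated convergence. For the second, note that $\bar b_{jn}\geq\sqrt j\,\bar b_n$. Thus every nonincreasing $F$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq:scaling}
\sum_nF(\bar b_n/A)\leq CA^2\Big(1+\sum_nF(\bar b_n)\Big),\qquad A\geq1,
\end{equation}
and we apply this with $F=H$ and $A=2mj^2$.
\end{proof}

\subsection{Concentration around a random center}

For a family $\varphi=(\varphi_i)_{0\leq i<n}$ of functions of $(z,s,z')$, put
$$\|\varphi\|_\var=\max_i\|\varphi_i\|_\infty+\sum_{i<n-1}\|\varphi_{i+1}-\varphi_i\|_\infty.$$
This norm is submultiplicative. The next lemma takes the place of a mixing condition.

\begin{lem}\label{lem:conc}
Uniformly over deterministic families that vanish for $z\notin D$,
$$\sum_{i<n}\varphi_i(Y_i)-\sum_{k=1}^{N_n}\Pi(\varphi_{T_k})\ \prec\ \Big(n\max_i\Pi(\varphi_i^2)\Big)^{1/2}+\|\varphi\|_\var.$$
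\end{lem}
\begin{proof}
Let $l_n=(\log n)^2$. Outside an event of superpolynomially small probability, $m\rho_k\leq l_n$ for all $k\leq n$. In that case, discard block $0$, replace $\varphi_i$ by $\varphi_{T_k}$ within block $k$, and complete the last block. This changes the first sum by at most $3l_n\|\varphi\|_\var$, and turns it into $\sum_{k=1}^nX_k$, where
$$X_k=\one_{\{T_k<n,\ m\rho_k\leq l_n\}}\sum_{T_k\leq i<T_{k+1}}\varphi_{T_k}(Y_i).$$
We have $|X_k|\leq l_n\|\varphi\|_\var$. Condition on $\omega_0,\dots,\omega_{k-1}$, which determine $T_k$. By \eqref{eq:kac}, $X_k$ has conditional mean $\one_{\{T_k<n\}}\Pi(\varphi_{T_k})+O(n^{-2}\|\varphi\|_\var)$. By Cauchy--Schwarz, its conditional second moment is at most $l_n\max_i\Pi(\varphi_i^2)$. Since $X_k$ is a function of $\omega_0,\dots,\omega_{k+1}$, the centered variables are martingale differences along even $k$, and also along odd $k$. Freedman's inequality \cite{Fre}, applied to both sums, gives the result.
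\end{proof}

Below, the \emph{mean} and \emph{second moment} of a family are $\Pi(\varphi_i)$ and $\Pi(\varphi_i^2)$.

\section{Proof of Theorem \ref{theo:fixed}}\label{app:B}

\subsection{Sketch of the proof}

Put $a=\alpha d$. For $i<i_0$ we replace $(v_i,w_i)$ by $(v_{i_0},w_{i_0})$, where the constant $i_0$ is so large that all kernel windows around $\Theta$ lie in a compact subset of $O$. This changes $n\widehat{\mathcal V}^n$ by a bounded amount. For $(y,t)\in\Theta$, let
$$k_i(z)=\frac1{v_i^d}\K_d\Big(\frac{z-y}{v_i}\Big),\qquad\chi_i(z,s)=k_i(z)\one_{\{s>t\}},\qquad\phi_i(z,s)=\frac{k_i(z)}{w_i}\K_1\Big(\frac{s-t}{w_i}\Big).$$
With $\mathcal S\phi_i(z)=\int\phi_i(z,s)\,\mathcal S(z,\ud s)$, define the martingale $M_n=\sum_{i<n}(\phi_i-\mathcal S\phi_i)(Y_i)$. We show that, for some $c_0>0$ and uniformly in $(y,t)\in\Theta$,
\begin{equation}\label{eq:expansion}
n(\widehat{\mathcal V}^n-\mathcal V)=(M_n,0,0)^\top+(\mu N_n-n)\,\mathcal V+O_\prec(b_nn^{-c_0}).
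\end{equation}
The martingale term always satisfies the central limit theorem and the law of the iterated logarithm. The conditions on $H$ say exactly when the renewal term $\mu N_n-n$ is negligible.

\subsection{Remainder term}

Differentiating with respect to $i$ and using the compact supports, we find
$$\|k\|_\var+\|\chi\|_\var+\|\mathcal S\phi\|_\var\leq Cn^a,\qquad\|\phi\|_\var\leq Cn^\gamma.$$
The families $\mathcal S\phi$, $\chi$ and $k$ have second moments $O(n^a)$. By the Lipschitz conditions, their means are the coordinates of $\mu\mathcal V$ up to $O((i+1)^{-\min(\alpha,\beta)})$. Since $T_k\geq k$, Lemma \ref{lem:conc} bounds the remainder in \eqref{eq:expansion} by $O_\prec(n^{(1+a)/2}+n^{1-\min(\alpha,\beta)})$. Both exponents are less than $(1+\gamma)/2$ on $\mathcal A$, which proves \eqref{eq:expansion}.

\subsection{Martingale term}

We have $v_i^dw_i\Pi(\phi_i^2)\to\mu\tau_1^2\tau_d^2\nu_\infty f$ uniformly on $\Theta$. As $T_k\sim\mu k$, it follows that almost surely, uniformly on $\Theta$,
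\begin{equation}\label{eq:variance}
b_n^{-2}\sum_{k=1}^{N_n}\Pi(\phi_{T_k}^2)\longrightarrow c_\K\,\nu_\infty f.
\end{equation}
The bracket $\langle M\rangle_n$ is the sum associated with the family $\mathcal S(\phi_i^2)-(\mathcal S\phi_i)^2$. This family has mean $\Pi(\phi_i^2)+O(n^a)$, second moment $O(n^{3\gamma})$ and norm $O(n^{2\gamma})$. Since $\gamma<1$, Lemma \ref{lem:conc} gives $\langle M\rangle_n\sim\sigma^2b_n^2$ almost surely.

The first $n$ increments of $M$ are bounded by $Cn^\gamma=Cb_nn^{-(1-\gamma)/2}$. The martingale central limit theorem \cite[Corollary 3.1]{HH} and Stout's law of the iterated logarithm \cite{Stout} therefore give
\begin{equation}\label{eq:mart}
M_n/b_n\stackrel d\longrightarrow\mathcal N(0,\sigma^2),\qquad\limsup_{n\to\infty}\ \pm M_n/\bar b_n=\sigma\quad\text{a.s.}
\end{equation}
Together with \eqref{eq:expansion} and $\mu N_n\sim n$, this proves consistency.

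\subsection{Renewal term}\label{ss:renewal}

We use Lemma \ref{lem:tail} throughout. From $T_{N_n}<n\leq T_{N_n+1}$ we get
\begin{equation}\label{eq:inverse}
|\mu N_n-n|\leq\mu+\max_{k\leq n+1}|T_k-\mu k|.
\end{equation}

\paragraph{Central limit theorem.} Assume (c). Since $b_n=n^{1/p}$ with $1<p<2$, integrating the tail gives
$$n\prob(\ell>b_n)\to0,\qquad n\E[\ell;\ell>b_n]=o(b_n),\qquad n\E[\ell^2;\ell\leq b_n]=o(b_n^2).$$
By truncation at $b_n$ and Kolmogorov's inequality, the right side of \eqref{eq:inverse} is $o_\prob(b_n)$. This proves (a), which clearly implies (b).

Assume (b). The coordinates of $\mathcal V$ are positive, so \eqref{eq:expansion} and \eqref{eq:mart} give
$$\limsup_{n\to\infty}\prob(|\mu N_n-n|>ub_n)\leq Ce^{-cu^2},\qquad u>0.$$
Use the identity $\{T_k<n\}=\{N_n\geq k\}$ with $n$ within distance one of $\mu k\pm ub_k$. It yields the same bound for $(T_k-\mu k)/b_k$, with other constants. This sequence is thus tight, and its subsequential limits have Gaussian tails.

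Each such limit is infinitely divisible. Its L\'evy measure is the vague limit on $\R\setminus\{0\}$, along the subsequence, of $k\prob((\ell-\mu)/b_k\in\cdot)$. An infinitely divisible variable $X$ with nonzero L\'evy measure has $\E e^{A|X|\log|X|}=\infty$ for large $A$ \cite[Theorem 26.1]{Sato}. So all these L\'evy measures vanish. Hence $k\prob(\ell-\mu>b_k)\to0$, which gives (c).

\paragraph{Law of the iterated logarithm.} Suppose that $\sum_k\prob(\ell>\bar b_k)<\infty$. We follow Feller's truncation argument \cite{Fel}. Regular variation gives $\sum_{k\geq j}\bar b_k^{-2}\leq Cj\bar b_j^{-2}$ and $\sum_{k\leq j}\bar b_k^{-1}\leq Cj\bar b_j^{-1}$. Consequently,
$$\sum_k\bar b_k^{-2}\E[\ell^2;\ell\leq\bar b_k]+\sum_k\bar b_k^{-1}\E[\ell;\ell>\bar b_k]<\infty.$$
Kolmogorov's convergence criterion and Kronecker's lemma give $T_k-\mu k=o(\bar b_k)$ almost surely. We conclude by \eqref{eq:expansion}, \eqref{eq:mart} and \eqref{eq:inverse}.

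If the series diverges, \eqref{eq:scaling} shows that $\sum_k\prob(\ell>A\bar b_k)=\infty$ for every $A$. Thus $\limsup\ell_k/\bar b_k=\infty$ almost surely. The quantity $\mu N_n-n$ decreases by $\ell_k-1$ between $n=T_k+1$ and $n=T_{k+1}$, and both times are equivalent to $\mu k$. So $(\mu N_n-n)/\bar b_n$ is unbounded, while $M_n/\bar b_n$ is bounded. By \eqref{eq:expansion}, every coordinate of $n\mathcal E_n/\bar b_n$ is unbounded.\hfill$\Box$

\section{Proof of Theorem \ref{theo:selected}}\label{app:C}

\subsection{Sketch of the proof and first reductions}

We condition on the post-jump locations and on the inter-jumping times rounded to bins slightly longer than $w_n$. In case (i), this information already determines $\widehat t$ accurately enough, and a conditional central limit theorem applies. In case (ii), the criterion is conditionally close to a string of independent Brownian bridges, which we decompose at the maximum.

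Write $k_i^t$, $\chi_i^t$, $\phi_i^t$ and $M_n(t)$ for the objects of Appendix \ref{app:B} at the point $(\xi(t),t)$. Put
$$\Gamma(t)=\sum_{i<n}\chi_i^t(Y_i)=n\widehat\kappa^n(t)+O(1),\qquad g_n=n^{\frac{1+a}2},\qquad v=n^{-\alpha},\qquad w=w_0n^{-\beta}.$$
Along the arc, $\nu_\infty f=\lambda(x)\kappa$ and $|\xi(t)-\xi(t')|\geq c|t-t'|$.

Let $I_n\subset I$ be a grid of mesh $n^{-10}$. Moving $t$ to a nearest grid point $t'$ changes $n\widehat{\mathcal F}^n$, $n\widehat\nu^n_\infty$, $n\mathcal V$ and $M_n$ by $O(1)$. It changes $\Gamma$ by $O_\prec(n^a)$, simultaneously for all $t$, by Lemma \ref{lem:conc} applied to $k_i^{t'}\one_{\{|s-t'|\leq n^{-10}\}}$. We may therefore assume that
\begin{equation}\label{eq:nearmax}
\widehat t\in I_n,\qquad\max_{I_n}\Gamma-\Gamma(\widehat t\,)\prec n^a.
\end{equation}
By \eqref{eq:expansion}, $\max_{I_n}|\Gamma/n-\kappa|\to0$ almost surely. Hence $\kappa(\widehat t\,)\to\kappa_*$ and
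$$n^{\frac{1-\gamma}2}\big(\widehat\lambda_*^n(x)-\lambda(x)\big)=\frac{M_n(\widehat t\,)/b_n+o(1)}{\kappa_*+o(1)}.$$
It is thus enough to prove that
\begin{equation}\label{eq:goal}
\frac{M_n(\widehat t\,)}{b_n\sqrt{c_\K\lambda(x)\kappa_*}}\ \stackrel d\longrightarrow\ \zeta\ \text{ in case (i)},\qquad\mathcal L\ \text{ in case (ii)}.
\end{equation}
The last assertion of the theorem then follows from \eqref{eq:expansion} and Appendix \ref{ss:renewal}.

Finally, $\phi^t-\phi^{t'}$ has second moment at most $Cn^\gamma|t-t'|^2/\min(v,w)^2$. By Lemma \ref{lem:conc} and rounding, simultaneously for all $t,t'\in I$,
\begin{equation}\label{eq:modulus}
M_n(t)-M_n(t')\prec b_n\frac{|t-t'|}{\min(v,w)}+n^\gamma.
\end{equation}

\subsection{Conditioning on binned times}

Let $\eta>0$ be a small constant, to be decreased as needed. Put $W=wn^\eta$, $t_j=jW$ and $J_j=(t_j,t_{j+1}]$. We take $\eta$ so small that $W^r\leq n^{-2\eta}$ for large $n$.

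Let $\mathcal Z=\sigma(Z_0,\dots,Z_n)$, and let $\mathcal K$ be generated by $\mathcal Z$ and the bins that contain $S_1,\dots,S_n$. By the Markov property, the $S_{i+1}$ are independent given $\mathcal Z$, with laws depending only on $(Z_i,Z_{i+1})$. They remain independent given $\mathcal K$.

Write $\mathsf E\varphi(Y_i)$ for the conditional expectation of $\varphi(Y_i)$ given $Z_i$, $Z_{i+1}$ and the bin of $S_{i+1}$. It equals $\E[\varphi(Y_i)\,|\,\mathcal K]$. The operator $\mathsf E$ preserves means, and increases neither second moments nor $\|\cdot\|_\var$. The same holds for conditioning on $(Z_i,Z_{i+1})$ alone.

Let $\mathsf d(Y_i)$ be the total variation distance between the law of $S_{i+1}$ given $\mathcal K$ and the uniform law on its bin. If $\{z\}\times J_j\subset O$, then
\begin{equation}\label{eq:tv}
\E_z[\mathsf d(Y_0)\,|\,S_1\in J_j]\leq CW^r.
\end{equation}
Indeed, given $S_1\in J_j$, the law of $(S_1,Z_1)$ is within $CW^r$ of $\mathrm{Unif}(J_j)\otimes\mathcal Q(\Phi(z,t_{j+1}),\cdot)$. It is then within $2CW^r$ of the product of $\mathrm{Unif}(J_j)$ and its own second marginal. That distance is the left side of \eqref{eq:tv}.

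We claim that $\Pi((\mathsf E\phi_i^t)^2)\leq Cn^{\gamma-\eta}$. If $w_i>W$, this follows from $\Pi((\phi_i^t)^2)\leq Cn^a/w_i$. If $w_i\leq W$, the time window meets a bounded number of bins. On these, $\mathsf E\phi_i^t\leq Ck_i^t(1/W+\mathsf d/w_i)$. By \eqref{eq:tv}, the second moment is at most $Cn^aW(W^{-2}+W^rw^{-2})$, which proves the claim.

The family $\mathsf E\phi^t-\mathcal S\phi^t$ has mean zero. So Lemma \ref{lem:conc} gives, almost surely and uniformly on $I_n$,
\begin{equation}\label{eq:center}
M_n(t)=\sum_{i<n}(\phi_i^t-\mathsf E\phi_i^t)(Y_i)+o(b_n).
\end{equation}
By rounding, this extends to $I$. Next apply the lemma to $\mathsf E((\phi_i^t)^2)-(\mathsf E\phi_i^t)^2$, as we did for the bracket, and use \eqref{eq:variance}. We obtain, almost surely and uniformly on $I_n$,
\begin{equation}\label{eq:condvar}
b_n^{-2}\Var(M_n(t)\,|\,\mathcal K)=c_\K\lambda(x)\kappa(t)+o(1).
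\end{equation}

\subsection{The case $\beta<4\alpha/3$}

\paragraph{A maximizer determined by $\mathcal K$.} Let $\bar t$ be the first maximizer of $\E[\Gamma(t)\,|\,\mathcal K]$ over $I_n$. The family $\chi^t-\mathsf E\chi^t$ has mean zero and vanishes unless $s$ lies in the bin of $t$. Its second moment is therefore $O(n^aW)$. Since $n^a=o(g_n\sqrt W)$, Lemma \ref{lem:conc} gives
\begin{equation}\label{eq:nearmax2}
\max_{I_n}\Gamma-\Gamma(\bar t\,)\prec g_n\sqrt W.
\end{equation}
In particular $\kappa(\bar t\,)\to\kappa_*$. Given $\mathcal K$, the sum in \eqref{eq:center} at $t=\bar t$ has independent centered terms, bounded by $Cn^\gamma=o(b_n)$. By \eqref{eq:condvar} and Lindeberg's theorem, \eqref{eq:goal} holds with $\bar t$ in place of $\widehat t$. It remains to show that the two points are close.

\paragraph{Variance of the increments.} For deterministic $t,t'$, let
$$\mathcal D(t,t')=\Var(\Gamma(t)-\Gamma(t')\,|\,\mathcal Z),\qquad\mathfrak d(t,t')=\min(1,|t-t'|/v).$$
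We claim that, with probability tending to one,
\begin{equation}\label{eq:lower}
\mathcal D(t,t')\geq c\,g_n^2\,\mathfrak d(t,t')^2\qquad\text{for all }t,t'\in I_n.
\end{equation}
Fix a small $h>0$. For $z$ near the arc, let $t(z)\in I$ be the smallest parameter of a nearest point of the arc. If $i_0$ is large enough, $k_i^t(z)\neq0$ implies $|t-t(z)|\leq h$. Let
$$A_\pm=\{h<\pm(S_1-t(Z_0))<2h\},\qquad\pi_\pm(Z_0,Z_1)=\prob(A_\pm\,|\,Z_0,Z_1).$$
The variable $(\chi_i^t-\chi_i^{t'})(Y_0)$ equals $(k_i^t-k_i^{t'})(Z_0)$ on $A_+$ and $0$ on $A_-$. Hence
$$\mathcal D(t,t')\geq\sum_{i<n}\varphi_i(Y_i),\qquad\varphi_i=(k_i^t-k_i^{t'})^2\,\pi_+\pi_-.$$

Now $\E_z[\min(\pi_+,\pi_-)]$ is the mass of the minimum of the two measures $\prob_z(A_\pm,Z_1\in\cdot)$. Each has mass at least $ch$. For small $h$, their normalized versions are within $1/2$ in total variation, by Assumptions \ref{hyp:arc}. Thus $\E_z[\pi_+\pi_-]\geq(ch/2)^2$.

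Plancherel's formula gives $\|\K_d(\cdot-y)-\K_d\|_2\geq c\min(1,|y|)$. It follows that $\Pi(\varphi_i)\geq cn^a\mathfrak d^2$ for $i\geq n/2$. Since $\K_d$ is $C^2$, we also have $\|k^t-k^{t'}\|_\var\leq Cn^a\mathfrak d$. Thus $\|\varphi\|_\var\leq Cn^{2a}\mathfrak d^2$ and $\Pi(\varphi_i^2)\leq Cn^{3a}\mathfrak d^4$. As $a<1$ and $N_n-N_{\lceil n/2\rceil}\sim n/(2\mu)$, Lemma \ref{lem:conc} proves \eqref{eq:lower}.

\paragraph{Near-maximizers are close.} Keep all the $Z_i$. Independently for each $i$, with probability $\sqrt W$, replace $S_{i+1}$ by a fresh draw from its law given $\mathcal Z$. The new criterion $\Gamma'$ has the same law as $\Gamma$. If $\E'$ denotes expectation given the original data, then Lemma \ref{lem:conc} gives, on $I_n$,
$$\E'\Gamma'(t)=\Gamma(t)-\sqrt W\big(\Gamma(t)-\E[\Gamma(t)\,|\,\mathcal Z]\big)=\Gamma(t)+O_\prec(g_n\sqrt W).$$
Let $X=\Gamma'(\widehat t\,)-\Gamma'(\bar t\,)$, where both points are computed from the original data. Then
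$$|X|\leq2\max_{I_n}\Gamma'-\Gamma'(\widehat t\,)-\Gamma'(\bar t\,).$$
All these variables are bounded by $Cn^2$, so bounds of type $\prec$ pass to expectations. Using $\E\max_{I_n}\Gamma'=\E\max_{I_n}\Gamma$, \eqref{eq:nearmax} and \eqref{eq:nearmax2}, we get
$$\E|X|\leq n^{o(1)}g_n\sqrt W.$$

Given the data, $X$ is a sum of independent terms bounded by $Cn^a$. Its conditional variance $\Sigma^2$ is at least $\sqrt W\,\mathcal D(\widehat t,\bar t\,)$. If $\Sigma\geq n^a$, its centered fourth moment is at most $C\Sigma^4$, and H\"older's inequality gives $\Sigma\leq C\E'|X-\E'X|\leq2C\E'|X|$. In all cases $\Sigma\leq C(\E'|X|+n^a)$. Consequently,
$$\E\,\mathcal D(\widehat t,\bar t\,)^{1/2}\leq n^{o(1)}g_nW^{1/4}.$$
By \eqref{eq:lower} and Markov's inequality, $\mathfrak d(\widehat t,\bar t\,)\leq n^\eta W^{1/4}$ with probability tending to one. For small $\eta$, this gives
$$|\widehat t-\bar t\,|\leq Cn^{-\alpha-\beta/4+5\eta/4}.$$
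Since $\beta<4\alpha/3$, we have $\alpha+\beta/4>\max(\alpha,\beta)$. For small $\eta$, the last bound is therefore at most $n^{-c}\min(v,w)$. By \eqref{eq:modulus}, $M_n(\widehat t\,)-M_n(\bar t\,)=o_\prob(b_n)$, which proves (i).

\subsection{The case $\beta>4\alpha/3$}

Put $\fs=g_n\sqrt W$. There is $c_1>0$ such that, for every small enough $\eta$ and all large $n$,
\begin{equation}\label{eq:small}
\frac{n^a}{\fs}+\frac{nW^2}{\fs}+\frac{g_n(W/v)^2}{\fs}+\frac Wv+W^{r/2}\leq n^{-c_1}.
\end{equation}
The first term is small because $\gamma<1$, and the second because $a+3\beta>1$ on $\mathcal A$. The third is small exactly because $\beta>4\alpha/3$. Fix such an $\eta$ with $\eta\leq c_1/20$, and put $\varepsilon=\eta/20$.

We use only the bins contained in $I$. By the endpoint condition, $\widehat t$ lies in one of them with probability tending to one. Let $\mathcal I_j=\{i<n:S_{i+1}\in J_j\}$. For $i\in\mathcal I_j$, set
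$$U_i=\frac{S_{i+1}-t_j}W,\qquad\mathsf k_i=k_i^{t_j}(Z_i),\qquad\varsigma_i=\frac{i+1}n,\qquad\text{and let}\qquad\sigma_j^2=\sum_{i\in\mathcal I_j}\mathsf k_i^2.$$
The $\mathcal I_j$, $\mathsf k_i$, $\sigma_j$ and $\Gamma(t_j)$ are $\mathcal K$-measurable.

For fixed $\varsigma\in(0,1]$, apply Lemma \ref{lem:conc} to $(k_i^{t_j})^2\one_{J_j}(s)\one_{\{\varsigma_i\leq\varsigma\}}$. The error is $O_\prec(n^a\fs)$. As in \eqref{eq:variance}, we get, almost surely and uniformly in $j$,
\begin{equation}\label{eq:weights}
\frac{\sigma_j^2}{\fs^2}=\frac{\tau_d^2\lambda(x)\kappa(t_j)}{(1+a)v_0^d}+o(1),\qquad\sum_{i\in\mathcal I_j}\frac{\mathsf k_i^2}{\sigma_j^2}\,\delta_{\varsigma_i}\longrightarrow(1+a)\varsigma^a\,\ud\varsigma\quad\text{weakly on }[0,1].
\end{equation}

\paragraph{Step 1: expansion within a bin.} Let $K^{(\varsigma)}(y)=\varsigma^\beta\K_1(\varsigma^\beta y)$ and $L_i=K^{(\varsigma_i)}\one_{\{\varsigma_i\geq n^{-\varepsilon}\}}$. For $u\in[0,1]$, define
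\begin{align*}
\Lambda_j(u)&=\sum_{i\in\mathcal I_j}\mathsf k_i\Big(\one_{\{U_i\leq u\}}-\prob(U_i\leq u\,|\,\mathcal K)\Big),\\
A_j(u)&=\sum_{i\in\mathcal I_j}\mathsf k_i\Big(L_i(n^\eta(U_i-u))-\E\big[L_i(n^\eta(U_i-u))\,\big|\,\mathcal K\big]\Big).
\end{align*}
For $t=t_j+uW$, we claim that
\begin{equation}\label{eq:bin}
\Gamma(t)=(1-u)\Gamma(t_j)+u\Gamma(t_{j+1})-\Lambda_j(u)+O_\prec(\fs n^{-c_1}).
\end{equation}
The remainder is the sum associated with a family of norm $O(n^a)$, supported where $|z-\xi(t_j)|\leq Cv_i$. Its $i$th function is zero if $s\leq t_j$. It is $O(v_i^{-d}(W/v)^2)$ if $s>t_{j+1}$, and $O(v_i^{-d}(W/v+\mathsf d))$ if $s\in J_j$. By \eqref{eq:tv}, its second moment is at most
$$Cn^a\big[(W/v)^4+W(W/v)^2+W^{1+r}\big].$$
Its mean is the error of linear interpolation for
$$t\mapsto\Pi(\chi_i^t)=\mu\int\K_d(y)\,(\nu_\infty G)(\xi(t)+v_iy,t)\,\ud y.$$
This function has a second derivative bounded uniformly in $i$, so the mean is $O(W^2)$. Lemma \ref{lem:conc} and \eqref{eq:small} prove \eqref{eq:bin}.

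In the same way, $\chi^{t_{j+1}}-2\chi^{t_j}+\chi^{t_{j-1}}$ has mean $O(W^2)$ and second moment $O(n^a[(W/v)^4+W])$. With $\Delta_j=\Gamma(t_{j+1})-\Gamma(t_j)$, this gives
\begin{equation}\label{eq:second}
\Delta_j-\Delta_{j-1}\prec\fs.
\end{equation}

In \eqref{eq:center}, dropping the terms with $\varsigma_i<n^{-\varepsilon}$ costs $O_\prec(b_nn^{-\varepsilon\gamma/2}+n^\gamma)$. Replacing $k_i^t$ by $k_i^{t_j}$ costs $O_\prec(b_nW/v+n^\gamma)$. The remaining time windows have radius at most $\delta wn^\varepsilon$. Hence, uniformly over the points $t=t_j+uW$ at distance more than $\delta wn^\varepsilon$ from the ends of their bin,
\begin{equation}\label{eq:numerator}
M_n(t)=w^{-1}A_j(u)+o(b_n)\quad\text{a.s.}
\end{equation}

\paragraph{Step 2: Gaussian coupling.} We use the following theorem of Zaitsev \cite{Zai}, in the coupling form given by Strassen's theorem. Let $\Xi$ be a sum of independent centered vectors in $\R^l$, each of norm at most $\tau$. For every $y>0$, there is a coupling of $\Xi$ with a centered Gaussian vector $\Xi'$ of the same covariance such that
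$$\prob(|\Xi-\Xi'|>y)\leq Cl^{5/2}\exp\big(-cy/(l^{5/2}\tau)\big),$$
where $c$ and $C$ are absolute.

Let $B_i$ be standard Brownian bridges, independent given $\mathcal K$, and set
$$\widetilde\Lambda_j(u)=\sum_{i\in\mathcal I_j}\mathsf k_iB_i(u),\qquad\widetilde A_j(u)=\sum_{i\in\mathcal I_j}\mathsf k_i\int_0^1L_i(n^\eta(u'-u))\,\ud B_i(u').$$
These processes have the conditional covariance that $(\Lambda_j,A_j)$ would have if the $U_i$ were uniform.

Let $q=\lceil n^{c_1/4}\rceil$, and consider the values of $(\Lambda_j,A_j)/\fs$ at $u=0,1/q,\dots,1$. Given $\mathcal K$, they form a sum of independent centered vectors of norm at most $C\sqrt q\,n^{-c_1}$. Zaitsev's theorem couples this sum with a Gaussian vector within $q^{-1/2}$, except with superpolynomially small probability.

The entries of its covariance matrix differ from those for $(\widetilde\Lambda_j,\widetilde A_j)/\fs$ by at most
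$$C\fs^{-2}\sum_{i\in\mathcal I_j}\mathsf k_i^2\,\mathsf d(Y_i)\prec W^r+n^a/\fs\leq n^{-c_1},$$
by \eqref{eq:tv} and Lemma \ref{lem:conc}. Covariance matrices satisfy $\|C_1^{1/2}-C_2^{1/2}\|\leq\|C_1-C_2\|^{1/2}$ in operator norm. The two Gaussian vectors can thus be coupled with error $O_\prec((qn^{-c_1})^{1/2})$ in each coordinate. Given $\mathcal K$, the bins are independent. We carry out these couplings independently in each bin, and then draw the $B_i$ given the Gaussian vectors.

Between consecutive points of the mesh $1/q$, the increments of $\Lambda_j$ are $O_\prec(\fs q^{-1/2})$ and those of $A_j$ are $O_\prec(\fs n^\eta/q)$, by Lemma \ref{lem:conc}. The same bounds hold for $\widetilde\Lambda_j$ and $\widetilde A_j$, simultaneously for all $u$, by Gaussian chaining. Therefore
\begin{equation}\label{eq:coupling}
|\Lambda_j(u)-\widetilde\Lambda_j(u)|+|A_j(u)-\widetilde A_j(u)|\prec\fs n^{-c_1/8}
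\end{equation}
simultaneously for $t_j+uW\in I_n$. For $A_j$, this extends to all $u$ by rounding.

The processes $\mathbb B_j=\widetilde\Lambda_j/\sigma_j$ are independent standard bridges given $\mathcal K$. Define the continuous function
$$\widetilde\Gamma(t_j+uW)=(1-u)\Gamma(t_j)+u\Gamma(t_{j+1})-\sigma_j\mathbb B_j(u).$$
Let $\mathsf h_j$ be its maximum on the closure of $J_j$. Let $\mathsf h$ be its overall maximum, attained at $\widetilde t=t_\jmath+\widetilde uW$. Since $2\eta<c_1/8$, the bounds \eqref{eq:nearmax}, \eqref{eq:bin} and \eqref{eq:coupling} show that, with probability tending to one,
\begin{equation}\label{eq:nearmax3}
\widetilde\Gamma(\widehat t\,)\geq\mathsf h-\fs n^{-2\eta}.
\end{equation}
Also $\kappa(\widetilde t\,)\to\kappa_*$ in probability. So, with probability tending to one, $\jmath$ is neither the first nor the last bin.

\paragraph{Step 3: the highest bin.} We show that, with probability tending to one,
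\begin{equation}\label{eq:win}
\mathsf h-\min\big(\Gamma(t_\jmath),\Gamma(t_{\jmath+1})\big)\leq\fs n^\varepsilon,\qquad\mathsf h-\max_{j\neq\jmath}\mathsf h_j\geq\fs n^{-2\varepsilon},\qquad\min(\widetilde u,1-\widetilde u)\geq n^{-5\varepsilon}.
\end{equation}
If $\Delta_\jmath\geq0$, then $\Gamma(t_{\jmath+2})\leq\mathsf h\leq\Gamma(t_{\jmath+1})+O_\prec(\fs)$. Thus $\Delta_{\jmath+1}\leq O_\prec(\fs)$, and \eqref{eq:second} gives $\Delta_\jmath\leq O_\prec(\fs)$. The case $\Delta_\jmath<0$ is symmetric. This proves the first inequality.

For the second, condition on $\mathcal K$ and on all bridges except that of an interior bin $j$. Then $y=\max_{l\neq j}\mathsf h_l$ is fixed, and is at least $\Gamma(t_j)$ and $\Gamma(t_{j+1})$. For $y'\geq y$, the conditional probability that $\mathsf h_j>y'$ is
$$\exp\big(-2(y'-\Gamma(t_j))(y'-\Gamma(t_{j+1}))/\sigma_j^2\big).$$
Suppose that $\sigma_j\geq c\fs$ and that $y$ exceeds each endpoint value by at most $\fs n^\varepsilon$. Then, conditionally,
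$$\prob(y<\mathsf h_j\leq y+\fs n^{-2\varepsilon})\leq Cn^{-\varepsilon}\,\prob(\mathsf h_j>y).$$
The events $\{\mathsf h_j>\max_{l\neq j}\mathsf h_l\}$ are disjoint. Summing over $j$, and using the first inequality and \eqref{eq:weights}, proves the second inequality.

It follows that $\mathsf h-\Gamma(t_\jmath)\geq\fs n^{-2\varepsilon}$. If $\widetilde u<n^{-5\varepsilon}$, this difference would be at most
$$n^{-5\varepsilon}|\Delta_\jmath|+\max_j\sup_{u\leq n^{-5\varepsilon}}\sigma_j|\mathbb B_j(u)|\leq\fs n^{-4\varepsilon}+O_\prec(\fs n^{-5\varepsilon/2}),$$
which is impossible. The other end is treated in the same way, and \eqref{eq:win} is proved.

\paragraph{Step 4: the path seen from its maximum.} Condition on $\mathcal K$ and on the height and location of the maximum in every bin. Given its maximum and the location of that maximum, a Brownian bridge splits into two independent three-dimensional Bessel bridges; see \cite{Wil,AGP}. Consequently the two halves of
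$$R_n(y)=n^{\eta/2}\big(\mathsf h-\widetilde\Gamma(\widetilde t+yw)\big)/\sigma_\jmath,\qquad-\widetilde un^\eta\leq y\leq(1-\widetilde u)n^\eta,$$
are independent Bessel bridges started at $0$. On the event \eqref{eq:win}, each has a length $\mathsf l\geq n^{\eta-5\varepsilon}$ and a terminal value $\mathsf z\in[cn^{\eta/2-2\varepsilon},Cn^{\eta/2+\varepsilon}]$.

Such a bridge can be written as $|V(y)+(y/\mathsf l)((\mathsf z,0,0)-V(\mathsf l))|$, where $V$ is a Brownian motion in $\R^3$. Here $\mathsf l\to\infty$ and $\mathsf z/\mathsf l\to0$. We thus obtain a two-sided Bessel process $R$, independent of the conditioning, such that
\begin{equation}\label{eq:bessel}
\sup_{y\neq0}|R_n(y)-R(y)|/|y|\stackrel\prob\longrightarrow0,
\end{equation}
the supremum being over the domain of $R_n$. In particular, $R_n(\pm n^{-\varepsilon})\geq n^{-\varepsilon}$ with probability tending to one.

A Bessel bridge from $z_1>0$ to $z_2>0$ in time $T$ is a Brownian bridge conditioned to stay positive. It stays above a level $z_0<\min(z_1,z_2)$ with probability
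$$\frac{1-e^{-2(z_1-z_0)(z_2-z_0)/T}}{1-e^{-2z_1z_2/T}}\geq\Big(1-\frac{z_0}{z_1}\Big)\Big(1-\frac{z_0}{z_2}\Big).$$
Take $z_0=n^{-\eta}$. With probability tending to one, $R_n(y)\geq n^{-\eta}$ whenever $|y|\geq n^{-\varepsilon}$. On the other hand, \eqref{eq:nearmax3} and \eqref{eq:win} show that $\widehat t$ lies in bin $\jmath$ and that $R_n((\widehat t-\widetilde t\,)/w)\leq Cn^{-3\eta/2}$. Hence $|\widehat t-\widetilde t\,|\leq wn^{-\varepsilon}$ with probability tending to one.

By \eqref{eq:win}, the point $\widetilde t$ is at distance at least $wn^{15\varepsilon}$ from the ends of its bin. So \eqref{eq:modulus}, \eqref{eq:numerator} and \eqref{eq:coupling} give
\begin{equation}\label{eq:transfer}
M_n(\widehat t\,)=w^{-1}\widetilde A_\jmath(\widetilde u)+o_\prob(b_n).
\end{equation}

\paragraph{Step 5: the limit.} Let $\bar L_j=\sigma_j^{-2}\sum_{i\in\mathcal I_j}\mathsf k_i^2L_i$ and $\bar\tau^2=(1+a)\tau_1^2/(1+\gamma)$. The map $\varsigma\mapsto K^{(\varsigma)}$ is continuous from $[0,1]$ to $L^2$. The map $\varsigma\mapsto(K^{(\varsigma)})'$ is continuous from $[0,1]$ to $L^1(|y|^{1/2}\ud y)$. In both cases the norm is proportional to $\varsigma^{\beta/2}$. Hence \eqref{eq:weights} gives, uniformly in $j$,
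\begin{equation}\label{eq:kernels}
\bar L_j\to\bar\tau L\ \text{ in }L^2,\qquad\bar L_j'\to\bar\tau L'\ \text{ in }L^1(|y|^{1/2}\ud y),\qquad\sum_{i\in\mathcal I_j}\frac{\mathsf k_i^2}{\sigma_j^2}\|L_i\|_2^2\to\bar\tau^2.
\end{equation}
Moreover $\int\bar L_j\leq1$ and $\int|y\bar L_j'(y)|\,\ud y\leq\int|y\K_1'(y)|\,\ud y$.

Given $\mathcal K$, the processes $B_i-(\mathsf k_i/\sigma_j)\mathbb B_j$, for $i\in\mathcal I_j$, are jointly independent of all the $\mathbb B_l$. Thus
$$\widetilde A_j(u)=\sigma_j\int_0^1\bar L_j(n^\eta(u'-u))\,\ud\mathbb B_j(u')+A_j^\perp(u),$$
where $A_j^\perp$ is centered Gaussian and independent of $\widetilde\Gamma$ given $\mathcal K$. If $u$ is at distance more than $\delta n^{\varepsilon-\eta}$ from $0$ and $1$, the conditional variance of $A_j^\perp(u)$ is
$$\sigma_j^2n^{-\eta}\Big(\sum_{i\in\mathcal I_j}\frac{\mathsf k_i^2}{\sigma_j^2}\|L_i\|_2^2-\|\bar L_j\|_2^2+O(n^{-\eta})\Big)=\sigma_j^2n^{-\eta}\bar\tau^2\big(1-\|L\|_2^2+o(1)\big).$$
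Expressing $\mathbb B_\jmath$ through $R_n$ and integrating by parts, we find
$$\frac{n^{\eta/2}}{\sigma_\jmath}\widetilde A_\jmath(\widetilde u)=\frac{\Delta_\jmath}{\sigma_\jmath n^{\eta/2}}\int\bar L_\jmath-\int\bar L_\jmath'(y)R_n(y)\,\ud y+\frac{n^{\eta/2}}{\sigma_\jmath}A_\jmath^\perp(\widetilde u).$$
The first term is $O_\prob(n^{\varepsilon-\eta/2})$ by \eqref{eq:win}. The second converges in distribution to $-\bar\tau\int L'R$, by \eqref{eq:bessel}, \eqref{eq:kernels} and $\E R(y)=C|y|^{1/2}$. Given $\mathcal K$ and $\widetilde\Gamma$, the third is centered Gaussian, with variance tending to $\bar\tau^2(1-\|L\|_2^2)$. The sum therefore converges in distribution to $\bar\tau\mathcal L$. Finally, by \eqref{eq:weights},
$$\frac{\bar\tau^2\sigma_\jmath^2}{w^2n^\eta b_n^2}\stackrel\prob\longrightarrow c_\K\lambda(x)\kappa_*.$$
With \eqref{eq:transfer}, this proves \eqref{eq:goal} in case (ii).\hfill$\Box$

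\section{Proof of Proposition \ref{prop:law}}\label{app:D}

Expand the Euclidean norm on $\R^3$ in Hermite polynomials. Only even degrees occur. Let $h_k$ be the squared norm of the component of degree $2k$. The gradient of the norm has length one, so $\sum_{k\geq1}2kh_k=1$. For $0<s\leq t$, Mehler's formula gives
$$\operatorname{Cov}(R(s),R(t))=\sum_{k\geq1}h_k\,s^{k+1/2}t^{1/2-k}.$$
Two integrations by parts yield
$$2\iint_{0<s<t}L'(s)L'(t)\,s^{k+1/2}t^{1/2-k}\,\ud s\,\ud t=2k\int_0^\infty L^2-2\Big(k^2-\frac14\Big)\iint_{0<s<t}L(s)L(t)\frac{s^{k-1/2}}{t^{k+1/2}}\,\ud s\,\ud t.$$
Multiply by $h_k$ and sum over $k$. Since $L\geq0$, we get $\Var(\int_0^\infty L'R)\leq\int_0^\infty L^2$, with strict inequality unless $L$ vanishes on $\R_+$. The same holds on $\R_-$. By independence, $\Var(\mathcal L)<\|L\|_2^2+(1-\|L\|_2^2)=1$.

If $\K_1$ is even, then $-\int L'R$ is the difference of two independent copies of $-\int_0^\infty L'R$, so $\mathcal L$ is symmetric. If $\K_1$ is also nonincreasing on $\R_+$, then $L'\leq0$ there. The variable $-\int_0^\infty L'R$ is then positive, and has positive variance by the covariance formula. It is therefore not Gaussian. By Cram\'er's decomposition theorem, neither is $\mathcal L$.\hfill$\Box$

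\end{document}
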